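\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}[section]
\newcommand{\scite}[1]{\textsuperscript{\cite{#1}}}
\newcommand{\T}{^{\top}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\title{Newton-Type Global Complexity of the BFGS Update\\ on Self-Concordant Functions via the Image Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The image operator replaces the correction direction $s_k$ of a quasi-Newton update by $s_k-B_k^{-1}y_k$. On strictly convex quadratics this gives finite termination without exact line searches, however poor the initial matrix is. We prove a global nonlinear counterpart of this property. Let $f$ be a standard self-concordant function of $n$ variables with positive definite Hessian and finite initial gap $\Delta$, and let $\nabla^2f(x_0)\preceq B_0\preceq\lambda\nabla^2f(x_0)$. For $\lambda\ge4$ and $\eps\le1/4$, the image operator BFGS method with backtracking reaches accuracy $\eps$ in exact arithmetic after
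\[
O\bigl(n^2(1+\Delta+\ln\ln\lambda)+n\ln\ln(1/\eps)\bigr)
\]
function and gradient evaluations. It uses no restarts and no constants of $f$. An exact line search applies the image operator implicitly, and we deduce the same iteration bound for the classical BFGS and DFP methods with exact line searches. Under backtracking, two-dimensional examples with exact Hessian--vector products separate three methods: image operator BFGS can need order $\ln\ln\lambda$ iterations, standard BFGS order $\ln\lambda$, and image operator DFP at least order $\lambda^{1/3}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the variable metric iteration
\begin{equation}\label{eq:process}
x_{k+1}=x_k+s_k,\qquad s_k=-\alpha_kH_kg_k,\qquad B_{k+1}u_k=v_k=G_ku_k
\end{equation}
for minimizing a function $f$ of $n$ variables. Here $g_k=\nabla f(x_k)$ and $H_k=B_k^{-1}$. The vector $u_k$ is the correction direction, and $G_k$ is an average of Hessians of $f$. The Broyden family satisfies the last equation in \eqref{eq:process} by setting
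\begin{equation}\label{eq:broyden}
B_+=B-\frac{Buu\T B}{u\T Bu}+\frac{vv\T}{u\T v}
+\theta\,(u\T Bu)\Bigl(\frac{v}{u\T v}-\frac{Bu}{u\T Bu}\Bigr)\Bigl(\frac{v}{u\T v}-\frac{Bu}{u\T Bu}\Bigr)\T .
\end{equation}
BFGS is the case $\theta=0$ and DFP is the case $\theta=1$.

The standard methods take $u_k=s_k$ and $v_k=y_k=g_{k+1}-g_k$. Ji\scite{Ji} proposed the \emph{image direction}
\[
u_k=s_k-H_ky_k,
\]
with $v_k$ obtained from an additional gradient. For a quadratic with Hessian $A$, this direction is $B_k^{-1}(B_k-A)s_k$. Ji showed that each such update enlarges $\ker(B_k-A)$, which gives termination without exact line searches. The same direction occurs in the rank-one method of Eirola and Nevanlinna\scite{EN} for linear systems.

Global convergence of the standard methods on convex functions goes back to Powell\scite{P71,P76}. Byrd and Nocedal\scite{BN} introduced the trace and determinant potential used in most later work. With exact line searches the members of the family produce the same points\scite{Dixon}, and convergence is locally $n$-step quadratic\scite{Bur}, although the Q-order can equal one\scite{LLW}. With inexact line searches DFP can fail\scite{DFPfail}.

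Explicit rates are more recent. Let $\kappa=L/\mu$ be the condition number of an $L$-smooth, $\mu$-strongly convex function. Rodomanov and Nesterov\scite{RN} showed that BFGS, started near the solution, becomes superlinear after $O(n\ln\kappa)$ steps. Global bounds were obtained by Jin, Jiang and Mokhtari\scite{JJM1,JJM2} and by Rodomanov\scite{Rod}. The superlinear estimates of Jin, Jiang and Mokhtari have the form $(\mathcal Q/k)^k$, where $\mathcal Q$ includes a term of order $n\kappa$ when $B_0=LI$. BFGS on self-concordant functions was studied by Gao and Goldfarb\scite{GG} and by Jin and Mokhtari\scite{JM}. Vladu\scite{Vladu} designed rank-one updates for path following with a gradient oracle. The natural benchmark is Newton's method, which needs $O(1+\Delta+\ln\ln(1/\eps))$ steps on a standard self-concordant function with initial gap $\Delta$\scite{NN,Nes}.

\textbf{Motivation.} The image operator was introduced to recover from a poor initial matrix. On quadratics it does so very well.

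\begin{example}\label{ex:ji}
Ji\scite{Ji} minimizes $\frac12x\T\diag(1,\dots,50)\,x$ with unit steps from $B_0=\lambda I$. As $\lambda$ grows from $50$ to $5000$, the iteration count grows from $124$ to $11096$ for DFP and from $55$ to $279$ for BFGS. For the image operator versions of both methods it grows from $22$ to $36$.
\end{example}

The kernel argument does not extend to nonlinear functions. When the Hessian varies, the error matrix usually has no kernel. Moreover, a direction in which $B_k$ is too large by a factor $\lambda$ enters $u_k$ with weight $1/\lambda$, so even a slight nonlinearity can hide it. We ask whether the method still converges from every starting point, and how much a poor initial matrix costs.

\textbf{Our contribution.} We work in exact arithmetic with self-concordant functions that are bounded below and have positive definite Hessians (Assumption~\ref{ass}). For this summary, let $f$ be standard, let $\nabla^2f(x_0)\preceq B_0\preceq\lambda\nabla^2f(x_0)$, and let $\lambda,1/\eps\ge4$.
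\begin{itemize}
\item Image operator BFGS with backtracking reaches accuracy $\eps$ after
\[
O\bigl(n^2(1+\Delta+\ln\ln\lambda)+n\ln\ln(1/\eps)\bigr)
\]
function and gradient evaluations. Theorem~\ref{thm:main} gives a finer bound, valid for every positive definite $B_0$.
\item The classical BFGS and DFP methods with exact line searches satisfy the same iteration bound. The reason is that their next search direction is a projection of the image direction. To our knowledge, these are the first global bounds for the Broyden family that are doubly logarithmic in both the accuracy and the initial overestimate.
\item Under backtracking, with $n$, $\Delta$ and $\eps$ fixed, the worst-case dependence on $\lambda$ is as follows. The lower bounds hold for $n=2$ and use exact Hessian--vector products for $v_k$.
\begin{center}
\begin{tabular}{ccc}
\toprule
image operator BFGS & standard BFGS & image operator DFP\\
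\midrule
$\Theta(\ln\ln\lambda)$ & $\Theta(\ln\lambda)$ & $\Omega(\lambda^{1/3})$\\
\bottomrule
\end{tabular}
\end{center}
Thus the agreement of the two image operator methods in Example~\ref{ex:ji} does not persist on nonlinear functions.
\end{itemize}
These results concern the specific iterations \eqref{eq:process}. We do not claim that their dependence on $n$ is optimal among all methods that use gradients.

\textbf{Content.} Section~\ref{sec:matrix} replaces the kernel argument by determinant inequalities. Section~\ref{sec:alg} states the algorithm and estimates one iteration. Section~\ref{sec:global} proves the complexity bound. Section~\ref{sec:compare} compares the methods, and Section~\ref{sec:conc} concludes.

\section{Matrix Approximation Properties of the Image Operator}\label{sec:matrix}

We write $|\cdot|$ for the Euclidean norm, $\|z\|_G^2=z\T Gz$, and $\ln^+t=\max\{0,\ln t\}$. The update \eqref{eq:broyden} is invariant under linear changes of variables, so a single update with $v=Gu$ and $G\succ0$ may be studied in coordinates where $G=I$. In these coordinates the BFGS update of $H=B^{-1}\succ0$ is
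\begin{equation}\label{eq:bfgs}
H_+=QHQ+\hat u\hat u\T,\qquad \hat u=u/|u|,\qquad Q=I-\hat u\hat u\T .
\end{equation}
Any interval that contains $1$ and the spectrum of $H$ therefore contains the spectrum of $H_+$, as observed by Fletcher\scite{Fl}.

Let $t_1,\dots,t_n$ be the eigenvalues of $HG$. For $0<\delta\le1$ and $0\le\tau\le1$ define
\[
\Theta_\delta(H,G)=\sum_i\ln\Bigl(1+\frac{(t_i-1)^2}{\delta^2}\Bigr),\qquad
\Phi_\tau(H,G)=\sum_i\ln\Bigl(\tau+\frac{t_i}{1+t_i}\Bigr).
\]
The first function is the familiar log-determinant substitute for a rank, here the rank of the error at resolution $\delta$. The second measures how much $B$ overestimates $G$, counting factors only up to about $1/\tau$.

\subsection{A Stable Form of Quadratic Termination}

Put $D^\delta=\Theta_\delta(H,G)-\Theta_\delta(H_+,G)$.

\begin{lemma}\label{lem:det}
Let $G=I$, $Z=H-I$, $Z_+=H_+-I$ and $z=QZ\hat u$. Then
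\begin{equation}\label{eq:det}
e^{-D^\delta}=\frac{\delta^2\,\hat u\T(\delta^2I+Z^2)^{-1}\hat u}{1+z\T(\delta^2I+Z_+^2)^{-1}z}.
\end{equation}
The numerator is at most $1$. In particular $D^\delta\ge0$. Also $e^{-D^1}\le2\hat u\T B\hat u$.
\end{lemma}

\begin{proof}
By \eqref{eq:bfgs}, $Z_+=QZQ$, so $QZ^2Q=Z_+^2+zz\T$. This matrix has the same eigenvalues as $ZQZ=Z^2-Z\hat u\hat u\T Z$. Add $\delta^2I$ to both matrices and apply the rank-one determinant formula to each. This gives \eqref{eq:det}. The last claim follows from $1+(t-1)^2\ge t/2$.
\end{proof}

\begin{proposition}\label{prop:image}
Let $s,y$ be arbitrary vectors with $s\ne Hy$, and let $u$ be a nonzero multiple of $s-Hy$. Then
\begin{equation}\label{eq:image}
\|s-Hy\|_G^2\le e^{D^\delta}\bigl(\delta^2\|y\|_{G^{-1}}^2+\|s-G^{-1}y\|_G^2\bigr).
\end{equation}
\end{proposition}

\begin{proof}
We may take $G=I$ and $u=s-Hy$. Then $u$ is the image of the vector $(y,(s-y)/\delta)$ under $J=[-Z\ \ \delta I]$, and $JJ\T=\delta^2I+Z^2$. Since $J\T(JJ\T)^{-1}J$ is an orthogonal projector,
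\[
u\T(\delta^2I+Z^2)^{-1}u\le|y|^2+|s-y|^2/\delta^2 .
\]
Now apply \eqref{eq:det}.
\end{proof}

\begin{remark}
If $y=Gs$, let $\delta\to0$ in \eqref{eq:image}. It follows that the rank of $H-G^{-1}$ drops, which recovers Ji's termination property for BFGS. Inequality \eqref{eq:image} remains useful when $y$ and $v$ come from different matrices, and its constants do not depend on $H$.
\end{remark}

\subsection{Overestimated Curvature and Changes of Metric}

A small image direction need not imply a small gradient, because $B$ may be large. The next lemma charges the discrepancy to $\Phi_\tau$.

\begin{lemma}\label{lem:release}
Let $G=I$, $R=(B+I)^{-1}$ and $R_+=(B_++I)^{-1}$. For each $\tau\in[0,1]$ there is $F\ge1$ such that
\begin{align}
\Phi_\tau(H_+,I)&\ge\Phi_\tau(H,I)+\ln(F/2),\label{eq:F1}\\
g\T R_+g&\le F\,(g\T Rg+\tau|g|^2)&&\text{for every }g,\label{eq:F2}\\
g\T R_+g&\le F^2(|u|^2+2\tau|g|^2)&&\text{for }g=-Bu.\label{eq:F3}
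\end{align}
\end{lemma}

\begin{proof}
Let $B'=B-Buu\T B/u\T Bu$, $P=I-R=RB$ and $z=Pu/(u\T Pu)^{1/2}$. The Sherman--Morrison formula gives $R':=(B'+I)^{-1}=R+zz\T$. Since $B'u=0$ and $B_+=B'+\hat u\hat u\T$, we have
\[
R'\hat u=\hat u,\qquad R_+=R'-\tfrac12\hat u\hat u\T .
\]
Put $F=1+z\T(R+\tau I)^{-1}z$. Then
\[
\det(R_++\tau I)=\frac{1/2+\tau}{1+\tau}\,F\det(R+\tau I),\qquad R_+\preceq R'\preceq F(R+\tau I).
\]
These relations give \eqref{eq:F1} and \eqref{eq:F2}.

For $g=-Bu$, put $X^2=g\T(R+\tau I)g$. Since $Rg=-Pu$ and $P\preceq I$, the Cauchy--Schwarz inequality gives
\[
g\T Rg=-(u\T Pu)^{1/2}g\T z\le X\sqrt F\,|u|\le\tfrac12X^2+\tfrac12F|u|^2 .
\]
Hence $X^2\le F|u|^2+2\tau|g|^2$, and \eqref{eq:F3} follows from \eqref{eq:F2}.
\end{proof}

For $G,G'\succ0$, let $\dist(G,G')$ be the sum of the absolute logarithms of the eigenvalues of $G^{-1}G'$. The following estimate is a standard consequence of eigenvalue monotonicity.

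\begin{lemma}\label{lem:metric}
Suppose $|t\varphi'(t)|\le L_\varphi$ for all $t>0$. Replacing $G$ by $G'$ changes $\sum_i\varphi(t_i)$ by at most $L_\varphi\dist(G,G')$. One may take $L_\varphi=3/\delta$ for $\Theta_\delta$ and $L_\varphi=1$ for $\Phi_\tau$.
\end{lemma}

\begin{proof}
If $G\preceq G'$, no ordered eigenvalue $t_i$ decreases, and $\sum_i\ln t_i$ increases by exactly $\dist(G,G')$. This proves the claim in that case. In general, choose coordinates in which $G$ and $G'$ are both diagonal, and pass through their entrywise maximum. The two constants follow by differentiation.
\end{proof}

\section{Algorithmic Implementation and One-Step Estimates}\label{sec:alg}

Write $A(x)=\nabla^2f(x)$, $A_k=A(x_k)$ and $\|h\|_x=\|h\|_{A(x)}$.

\begin{assumption}\label{ass}
The function $f$ is $C^3$ on an open convex set $\Omega$, tends to $+\infty$ at its boundary, and equals $+\infty$ outside it. Its infimum $f_*$ is finite, and $A(x)\succ0$ on $\Omega$. There are $M>0$ and $\nu\in[1,n]$ such that, for all $x\in\Omega$ and all $h$, the matrix $T=A(x)^{-1/2}\,DA(x)[h]\,A(x)^{-1/2}$ satisfies
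\[
\|T\|_2\le2M\|h\|_x,\qquad \|T\|_*\le2\nu M\|h\|_x,
\]
where $\|\cdot\|_*$ is the nuclear norm.
\end{assumption}

The first inequality is ordinary self-concordance, and $f$ is called standard if $M=1$. The second then holds automatically with $\nu=n$, so it is no restriction.

Algorithm~\ref{alg} is the BFGS case of Ji's method, with explicit rules for the step length and the difference interval. It can be run by storing only $H_k$, because $B_ku_k=-\alpha_kg_k-y_k$. Its matrix operations cost $O(n^2)$ per iteration.

\begin{algorithm}[ht]
\caption{Image Operator BFGS Method with Backtracking}\label{alg}
\begin{algorithmic}[1]
\State Take $x_0\in\Omega$, $B_0\succ0$ and $c\in(0,1/2)$. For $k=0,1,\dots$, while $g_k\ne0$, perform Steps 2--5.
\State Let $\alpha_k$ be the first of $1,\frac12,\frac14,\dots$ for which $s_k=-\alpha_kH_kg_k$ and $p_k=-g_k\T s_k$ satisfy $f(x_k+s_k)\le f(x_k)-cp_k$. Set $x_{k+1}=x_k+s_k$.
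\State Set $u_k=s_k-H_ky_k$. If $u_k=0$, keep $B_{k+1}=B_k$ and skip Steps 4 and 5.
\State Put $\bar t_k=(p_k/u_k\T B_ku_k)^{1/2}$. Let $t_k$ be the first of $\bar t_k,\bar t_k/2,\dots$ for which $x_{k+1}+t_ku_k\in\Omega$ and
\[
t_k^2\,u_k\T v_k\le p_k,\qquad\text{where } v_k=\bigl(\nabla f(x_{k+1}+t_ku_k)-g_{k+1}\bigr)/t_k .
\]
\State Obtain $B_{k+1}$ from \eqref{eq:broyden} with $\theta=0$ and the pair $(u_k,v_k)$.
\end{algorithmic}
\end{algorithm}

Our iteration bounds also hold for any smaller $t_k$, including the limit $v_k=A_{k+1}u_k$. We call this limit the \emph{Hessian--vector version}.

Replacing $(f,B_0)$ by $(M^2f,M^2B_0)$ does not change the iterates, so \emph{we assume $M=1$ in the rest of this section and in all proofs}. We use the following standard facts\scite{Nes}. The sublevel sets of $f$ are compact. With $g=\nabla f(x)$, $\sigma=\|h\|_x$ and $\|g\|^*=\|g\|_{A(x)^{-1}}$,
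\begin{align}
&x+h\in\Omega\ \text{ and }\ A(x+h)\preceq(1-\sigma)^{-2}A(x)\quad\text{if }\sigma<1,\label{eq:sc1}\\
&f(x+h)-f(x)-g\T h\ge\sigma^2/(2+2\sigma),\label{eq:sc2}\\
&\|g\|^*\le1+2(f(x)-f_*),\qquad f(x)-f_*\le(\|g\|^*)^2\ \text{ if }\|g\|^*\le\tfrac12.\label{eq:sc3}
\end{align}

\subsection{Variation of the Hessian}

This subsection applies to Algorithm~\ref{alg}, to standard BFGS with the backtracking rule of Step 2, and to standard BFGS with exact line searches. In the last case we put $p_k=f(x_k)-f(x_{k+1})$ and $c=1/4$. The letter $C$ denotes constants that depend only on $c$.

Let
\begin{equation}\label{eq:init}
\Delta=f(x_0)-f_*,\qquad \beta^{-1}A_0\preceq B_0\preceq\lambda A_0,\qquad \beta,\lambda\ge1,
\end{equation}
and put $\Lambda=\ln(2\lambda)$ and $\Gamma=(1+2\Delta)^2$. Fix $0<\eps\le1/4$ and an integer $N\ge0$ such that $f(x_k)-f_*>\eps$ for all $k\le N$. By \eqref{eq:sc3},
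\begin{equation}\label{eq:grad}
\eps\le\|g_k\|_{A_k^{-1}}^2\le\Gamma\qquad(k\le N).
\end{equation}
Define
\begin{gather*}
\ell_k=24\max\{\sqrt{p_k},p_k\},\qquad w_k=24(\nu\sqrt{p_k}+np_k)\ge\ell_k,\\
W=\sum_{k\le N}w_k,\qquad Y=W+n(1+\Delta+\ln\beta).
\end{gather*}
Since $\sum_kp_k\le\Delta/c$,
\begin{equation}\label{eq:W}
W\le C\bigl(\nu\sqrt{(N+1)\Delta}+n\Delta\bigr).
\end{equation}

Let $\mathcal A_k$ be the convex hull of the Hessians on $[x_k,x_{k+1}]$ and, if Step 4 is performed, on $[x_{k+1},x_{k+1}+t_ku_k]$. It contains $A_k$, $A_{k+1}$, and averages $\bar A_k,G_k$ with $y_k=\bar A_ks_k$ and $v_k=G_ku_k$. For the standard methods $G_k=\bar A_k$.

The next proof uses length in the Hessian metric, as in Nesterov and Todd\scite{NT}.

\begin{lemma}\label{lem:length}
Any $G,G'\in\mathcal A_k$ satisfy $G\preceq e^{\ell_k}G'$ and $\dist(G,G')\le24w_k$.
\end{lemma}

\begin{proof}
Let $\phi$ be the restriction of $f$ to a segment, minus a linear function, and let $V$ be its total variation. Introduce the length element $d\sigma=\sqrt{\phi''}\,dt$ and put $q=d\phi/d\sigma=\phi'/\sqrt{\phi''}$. Self-concordance gives $dq/d\sigma\ge1-|q|$. For $0<a\le1/2$, the set $\{|q|\le a\}$ is therefore an interval of length at most $4a$. Its complement has length at most $V/a$. With $a=\frac12\min\{1,\sqrt V\}$, the segment has length at most $4\max\{\sqrt V,V\}$.

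On $[x_k,x_{k+1}]$, the convex function $f$ stays between $f(x_k)-p_k$ and $f(x_k)$, so $V\le2p_k$. On the second segment, subtract the tangent at $x_{k+1}$. The result is increasing, and $V\le t_k^2u_k\T v_k\le p_k$. The total length is thus at most $\ell_k/2$. Since $|d\ln(z\T Az)|\le2\,d\sigma$ for every $z\ne0$, the first claim follows.

If $\ell_k>1$, then $\sqrt{p_k}\le24p_k$, and $\dist(G,G')\le n\ell_k\le24w_k$. If $\ell_k\le1$, take coordinates with $A_k=I$. All the Hessians involved lie between $e^{-1}I$ and $eI$. Integrating the nuclear norm bound gives $\|G-G'\|_*\le e\nu\ell_k$. Since $|\ln t|\le e|t-1|$ for $t\ge1/e$, we obtain $\dist(G,G')\le e^3\nu\ell_k\le24w_k$.
\end{proof}

Let $D_k^\delta$ and $F_k$ be the quantities of Section~\ref{sec:matrix} for the $k$th update, taken in the metric $G_k$. In $F_k$ we use $\tau=e^{-b}/\Gamma$, where $b\in[0,\infty]$ is a free parameter. If $u_k=0$, put $G_k=A_{k+1}$, $D_k^\delta=0$ and $F_k=1$. Then \eqref{eq:image}--\eqref{eq:F3} hold trivially.

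\begin{lemma}\label{lem:sums}
For every interval of indices $J\subseteq\{0,\dots,N\}$,
\begin{gather}
\sum_{k\le N}D_k^1\le CY,\qquad
\sum_{k\in J}D_k^\delta\le\sum_{k\in J}D_k^1+2n\ln\frac1\delta+\frac C\delta\sum_{k\in J}w_k,\label{eq:sumD}\\
\sum_{k\le N}\ln F_k\le N\ln2+CY+n\min\{b,\Lambda\}.\label{eq:sumF}
\end{gather}
For $k\le N$ and $G\in\mathcal A_k$, the spectrum of $H_kG$ lies in $[e^{-2W}/\lambda,\ \beta e^{2W}]$.
\end{lemma}

\begin{proof}
In each iteration, change the metric from $A_k$ to $G_k$, update, and change it to $A_{k+1}$. Lemmas~\ref{lem:metric} and~\ref{lem:length} give
\[
\bigl|\Theta_\delta(H_k,A_k)-\Theta_\delta(H_{k+1},A_{k+1})-D_k^\delta\bigr|\le Cw_k/\delta .
\]
Sum this for $\delta$ and for $1$. Then \eqref{eq:sumD} follows from
\[
0\le\Theta_1\le\Theta_\delta\le\Theta_1+2n\ln(1/\delta),\qquad \Theta_1(H_0,A_0)\le n\ln(2\beta^2).
\]
Summing \eqref{eq:F1} in the same way gives \eqref{eq:sumF}, because $\Phi_\tau\le n\ln2$ and $\Phi_\tau(H_0,A_0)\ge-n\min\{b+4\Delta,\Lambda\}$. Finally, each change of metric moves the logarithms of the extreme eigenvalues by at most $\ell_k$. The spectral bound follows from the observation after \eqref{eq:bfgs}.
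\end{proof}

\subsection{Backtracking}

For the methods with backtracking, define
\[
\gamma_k=g_k\T(B_k+A_k)^{-1}g_k .
\]
This quantity measures the decrease available with the current matrix. It can be much smaller than $f(x_k)-f_*$.

\begin{lemma}\label{lem:ls}
Let $\alpha_k$ be chosen as in Step 2. Take coordinates with $G_k=I$, drop the index $k$, and put $R=(B+I)^{-1}$.
\begin{enumerate}
\item[(a)] If $\gamma\le1/16$, then $p\le24\gamma$.
\item[(b)] We have $\max\{|s|^2,|y|^2\}\le6e^{4\ell}\gamma$ and $g_+\T Rg_+\le14e^{4\ell}\gamma$.
\item[(c)] There is $\eta_0=\eta_0(c)>0$ such that $\alpha=1$ whenever $\ell\le\eta_0$ and $s\T Bs\ge(1-\eta_0)|s|^2$.
\item[(d)] If $\alpha<1$, then $p\le8e^{2\ell}|s|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma=\|s\|_x$. Since $s\T Bs=\alpha p\le p$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
p^2\le\gamma(p+\sigma^2).
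\end{equation}
Also $f(x+s)-f(x)-g\T s\le p$. By \eqref{eq:sc2}, $\sigma\le2p+\sqrt{2p}\le\ell/6$. Hence $p\le\sqrt\gamma\,((1+\sqrt2)\sqrt p+2p)$, which proves (a).

Taylor's formula and Lemma~\ref{lem:length} bound both $\sigma^2$ and $|s|^2$ by $2e^\ell p$. Then \eqref{eq:cs} gives $p\le3e^\ell\gamma$. Part (b) follows from $|y|\le e^\ell|s|$, $g\T Rg\le e^\ell\gamma$ and $g_+=g+y$.

Suppose $\alpha<1$, so that the trial step $2s$ was rejected. If $\sigma<1/2$, then \eqref{eq:sc1} implies
\begin{equation}\label{eq:reject}
(1-c)p<\sigma^2/(1-2\sigma)^2 .
\end{equation}
Moreover $p\ge2s\T Bs$ and $\sigma^2\le e^\ell|s|^2$. Under the hypotheses of (c), with $\eta_0<1$, we get
\[
2(1-c)(1-\eta_0)<e^{\eta_0}(1-\eta_0)^{-2}.
\]
This is false for small $\eta_0$, which proves (c). For (d), either $\sigma<1/4$ and \eqref{eq:reject} gives $p\le8\sigma^2$, or $\sigma\ge1/4$ and $p\le\ell/24\le\ell\sigma^2$.
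\end{proof}

\subsection{A Common Estimate for Image Directions and Exact Line Searches}

For Algorithm~\ref{alg}, keep $\gamma_k$ as above and put $r_k=\|u_k\|_{G_k}/\|y_k\|_{G_k^{-1}}$. For BFGS with exact line searches, put
\[
\gamma_k=s_k\T y_k,\qquad r_k=\|H_{k+1}g_{k+1}\|_{G_k}/\|s_k\|_{G_k}.
\]
In both cases let
\[
a_k=-\ln\gamma_k,\qquad m_k=w_k+w_{k+1},\qquad \rho_k=2\ln^+\frac1{r_k+m_k}.
\]
We call $a_k$ the \emph{level} of iteration $k$.

\begin{proposition}\label{prop:common}
Algorithm~\ref{alg} and BFGS with exact line searches have the following properties.
\begin{enumerate}
\item[(i)] For $k\le N$, we have $-CY\le a_k\le\bar a:=\ln(1/\eps)+\Lambda+CY$. If $a_k\ge3$, then $w_k\le Cne^{-a_k/2}$.
\item[(ii)] For $k<N$ and $0<\delta\le1$,
\[
r_k^2\le2e^{2m_k}\bigl(\delta^2+(e^{m_k}-1)^2\bigr)\exp(D_k^\delta+D_{k+1}^\delta).
\]
\item[(iii)] For each finite $b\ge0$ there are $\xi_k\ge0$ with $\sum_{k<N}\xi_k\le C(N+Y+n\min\{b,\Lambda\})$ such that
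\[
\min\{a_{k+1},b\}\ge\min\{a_k+\rho_k,b\}-\xi_k\qquad(k<N).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For (iii) it suffices to prove (ii) and, with $C\ge1$,
\begin{equation}\label{eq:level}
e^{-b}+\gamma_{k+1}\le Ce^{5m_k}(F_kF_{k+1})^2\max\{1,r_k\}^2\,\bigl(e^{-b}+e^{-\rho_k}\gamma_k\bigr).
\end{equation}
Indeed, let $\xi_k$ be the logarithm of twice the factor in front of the last parenthesis. Its sum is bounded by \eqref{eq:sumF}, by (ii) with $\delta=1$, and by \eqref{eq:sumD}.

\medskip\noindent\textbf{For Algorithm~\ref{alg}.}
Part (i) follows from \eqref{eq:grad}, the spectral bound in Lemma~\ref{lem:sums}, and Lemma~\ref{lem:ls}(a).

Take coordinates with $G_k=I$ and drop the index $k$. Since $s=\bar A^{-1}y$, we have $|s-y|\le(e^\ell-1)|y|$. Proposition~\ref{prop:image} gives
\begin{equation}\label{eq:rimage}
r^2\le\bigl(\delta^2+(e^{\ell}-1)^2\bigr)e^{D^\delta},
\end{equation}
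which implies (ii).

Next, $\gamma_+\le e^\ell g_+\T R_+g_+$ and $\tau|g_+|^2\le e^{\ell-b}$. By \eqref{eq:F2} and Lemma~\ref{lem:ls}(b),
\begin{equation}\label{eq:crude}
\gamma_+\le14e^{5\ell}F(\gamma+e^{-b}).
\end{equation}
This proves \eqref{eq:level} when $r+m$ exceeds a fixed positive constant.

If $r+m$ is below a sufficiently small constant, then
\[
s\T Bs=u\T Bu+u\T y+s\T y\ge(e^{-\ell}-re^{2\ell})|s|^2,
\]
and Lemma~\ref{lem:ls}(c) shows that $\alpha=1$. Hence $g_+=-Bu$. Now \eqref{eq:F3} and Lemma~\ref{lem:ls}(b) give $\gamma_+\le6e^{5\ell}F^2(r^2\gamma+e^{-b})$, and \eqref{eq:level} follows again.

\medskip\noindent\textbf{For exact line searches.}
Take coordinates with $G_k=I$. Then $y_k=s_k$ and $g_{k+1}\perp s_k$. With $\hat s_k=s_k/|s_k|$,
\[
p_k\le-g_k\T s_k=\gamma_k=(g_k\T\hat s_k)^2=\frac{(g_k\T H_kg_k)^2}{|H_kg_k|^2}.
\]
The last quotient lies between $|g_k|^2/\operatorname{cond}(H_k)$ and $|g_k|^2$. Part (i) follows from \eqref{eq:grad} and Lemma~\ref{lem:sums}.

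Let $Q$, $Z_+$ and $z$ be as in Lemma~\ref{lem:det} for update $k$. Since $QH_kg_k=0$, formula \eqref{eq:bfgs} gives the classical identity
\begin{equation}\label{eq:hidden}
d:=-H_{k+1}g_{k+1}=Q(s_k-H_ky_k)=-|s_k|\,z .
\end{equation}
Thus the next search direction is the projected image direction. We now represent it as an image direction for $H_{k+1}$. Put
\[
\zeta=(\delta^2I+Z_+^2)^{-1}d,\qquad \tilde y=-Z_+\zeta,\qquad \tilde s=\tilde y+\delta^2\zeta .
\]
Then $d=\tilde s-H_{k+1}\tilde y$. By \eqref{eq:det} and \eqref{eq:hidden},
\[
\delta^2|\tilde y|^2+|\tilde s-\tilde y|^2=\delta^2\,d\T(\delta^2I+Z_+^2)^{-1}d\le\delta^2e^{D_k^\delta}|s_k|^2 .
\]
Apply Proposition~\ref{prop:image} to update $k+1$ and the pair $(\tilde s,\tilde y)$. Since $e^{-m_k}I\preceq G_{k+1}\preceq e^{m_k}I$, it gives
\[
e^{-m_k}|d|^2\le e^{D_{k+1}^\delta}e^{m_k}\bigl(\delta^2|\tilde y|^2+2|\tilde s-\tilde y|^2+2(e^{m_k}-1)^2|\tilde y|^2\bigr).
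\]
The last two inequalities prove (ii).

Finally, take coordinates with $G_{k+1}=I$ and apply \eqref{eq:F3} to update $k+1$, with $u=d$ and $g=g_{k+1}$. The matrix $R_+$ of that update has the eigenvector $\hat s_{k+1}$ with eigenvalue $1/2$. Hence
\[
\gamma_{k+1}\le2g_{k+1}\T R_+g_{k+1}\le2e^{m_k}F_{k+1}^2\bigl(r_k^2\gamma_k+2e^{-b}\bigr),
\]
which implies \eqref{eq:level}.
\end{proof}

\section{Global Complexity}\label{sec:global}

The proof rests on the following mechanism. At a high level $a$ the Hessian is almost constant. Proposition~\ref{prop:common}(ii) then produces, within $O(n)$ iterations, a step with $\rho_k$ proportional to $a$, unless $\Theta_1$ falls substantially. Such a step either multiplies the level by a constant factor or removes a comparable amount of overestimated curvature. The truncation in $\Phi_\tau$ allows us to count these events separately on each dyadic range of levels.

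\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $x_0\in\Omega$ and $B_0$ satisfy \eqref{eq:init}, and let $0<\eps\le1/(4M^2)$. Put
\[
\mathcal N=(\nu^2+n)M^2\Delta+n\ln\beta+n^2\ln\Bigl(1+\frac{\ln(2\lambda)}{n}\Bigr)+n\ln\Bigl(1+\frac1n\ln\frac1{M^2\eps}\Bigr).
\]
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} reaches $f(x_k)-f_*\le\eps$ after at most $C\mathcal N$ iterations. It uses at most $C\mathcal N$ function and gradient evaluations, including all rejected trials. The constant $C$ depends only on $c$.
\item[(b)] The standard Broyden family with parameters $\theta_k\in[0,1]$ and exact line searches reaches the same accuracy after at most $C\mathcal N$ iterations, with an absolute constant $C$.
\end{enumerate}
\end{theorem}

\begin{proof}
Dixon's theorem\scite{Dixon} states that, with exact line searches and the same $x_0$ and $B_0$, the methods in (b) generate the same points as BFGS. It therefore suffices to treat the two methods of Proposition~\ref{prop:common}. We may assume $M=1$ and $\Delta>\eps$. Note that $n\le2\mathcal N$. We bound every integer $N$ admitted in Section~\ref{sec:alg}.

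\medskip\noindent\textbf{Step 1: a budget for each range of levels.}
Fix $b\ge0$ and let $z_k=\min\{a_k,b\}$. By Proposition~\ref{prop:common}(iii), the number $z_{k+1}-z_k+\xi_k$ is nonnegative. If $a_k\le b/2$, it is at least $\min\{\rho_k,b/2\}$. Summing, and using $z_N-z_0\le b+CY$, gives
\begin{equation}\label{eq:budget}
\sum_{k<N}|z_{k+1}-z_k|+\sum_{k<N,\ a_k\le b/2}\min\{\rho_k,b/2\}\le X(b),
\end{equation}
where
\[
X(b)=C_1\bigl(N+Y+b+n\min\{b,\Lambda\}\bigr)
\]
and $C_1$ depends only on $c$.

Let $K$ be a large constant, chosen below in terms of $c$ alone. Constants that also depend on $K$ are written $C_K$. Divide $\{0,\dots,N-1\}$ into blocks $J=\{i,\dots,i+10n-1\}$, leaving fewer than $10n$ indices over. Define the level of such a block to be
\[
a=\min\{a_k:\ i\le k\le i+10n\}.
\]

\noindent\textbf{Step 2: blocks with $a\ge Kn$.}
Put $\delta=e^{-a/4}$. By Proposition~\ref{prop:common}(i), $m_k\le Cne^{-a/2}$ on $J$. If $K$ is large, then $m_k\le\delta$ on $J$, and the last term in \eqref{eq:sumD} is at most $1$. This holds uniformly in $n$, because $\sup_{n\ge1}n^2e^{-Kn/4}\to0$ as $K\to\infty$.

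Suppose first that $r_k>e^{-a/8}$ throughout $J$. Proposition~\ref{prop:common}(ii) gives
\[
D_k^\delta+D_{k+1}^\delta\ge a/4-C\ge a/5\qquad(k\in J).
\]
Summing over $5n$ disjoint pairs gives $\sum_JD_k^\delta\ge na$. By \eqref{eq:sumD}, $\sum_JD_k^1\ge na/2-1\ge10n$. All blocks of this kind therefore contain at most $CY$ indices in total.

In any other block, some $k\in J$ has $r_k+m_k\le2e^{-a/8}$, and hence $\rho_k\ge a/5$. Assign to the block the number $b=2^jKn$, $j\ge3$, for which $b/8\le a<b/4$.
\begin{itemize}
\item If $a_k\le b/2$, the block contributes at least $b/40$ to the second sum in \eqref{eq:budget}.
\item If $a_k>b/2$, it contributes at least $b/4$ to the first sum.
\end{itemize}
Thus at most $40X(b)/b$ blocks are assigned to $b$. Only values $b\le8\bar a$ occur. We sum over $j$ and use $\sum_{j\ge0}\min\{1,2^{-j}x\}\le C\ln(1+x)$. The number of indices in these blocks is at most
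\[
\frac{100C_1}{K}(N+Y)+Cn+Cn\ln\Bigl(1+\frac{\bar a}n\Bigr)+Cn^2\ln\Bigl(1+\frac\Lambda n\Bigr).
\]

\noindent\textbf{Step 3: blocks with $a<Kn$.}
Take $b=4Kn$. A block that contains an index with $a_k>2Kn$ contributes at least $Kn$ to the first sum in \eqref{eq:budget}. Such blocks contain at most $10X(b)/K$ indices. In the remaining blocks $a_k\le b/2$ throughout, so at most $X(b)/K$ of their indices have $\rho_k\ge K$. Together these counts are at most
\[
\frac{11X(4Kn)}K\le\frac{11C_1}{K}N+C_K\Bigl(Y+n^2\ln\Bigl(1+\frac\Lambda n\Bigr)\Bigr).
\]

It remains to count the indices with $\rho_k<K$, that is, with $r_k+m_k>e^{-K/2}$. Choose a sufficiently small $\delta$ depending only on $K$. At most $2W/\delta$ indices have $m_k>\delta$. For the others, $r_k\ge\frac12e^{-K/2}$, and Proposition~\ref{prop:common}(ii) gives $D_k^\delta+D_{k+1}^\delta\ge1$. By \eqref{eq:sumD} there are at most $C_KY$ of them.

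\medskip\noindent\textbf{Step 4: the number of iterations.}
Take $K\ge222C_1$ large enough for Step 2. The function $\ln(1+x)$ is subadditive, so $n\ln(1+\bar a/n)\le C(\mathcal N+Y)$. Adding all the counts gives
\[
N\le N/2+C(\mathcal N+W).
\]
By \eqref{eq:W}, $N+1\le C\mathcal N+C\sqrt{(N+1)\mathcal N}$. Hence $N+1\le C\mathcal N$, and also $Y\le C\mathcal N$. This proves both iteration bounds.

\medskip\noindent\textbf{Step 5: the number of evaluations in Algorithm~\ref{alg}.}
Fix $k\le N$, take $G_k=I$, and drop the index. If $\alpha<1$, Lemma~\ref{lem:ls}(d) gives
\[
e^{-2\ell}|s|^4\le(s\T y)^2\le(s\T Bs)(y\T Hy)=\alpha p\,(s-u)\T y\le8\alpha e^{4\ell}(1+r)|s|^4 .
\]
With \eqref{eq:rimage}, this yields $\ln(1/\alpha)\le C(1+\ell+D^1)$.

If $t<\bar t$, the displacement $h=2tu$ was rejected in Step 4 of the algorithm. If $\|h\|_{x_+}<1/2$, then \eqref{eq:sc1} gives $p<4\|h\|_{x_+}^2$. Otherwise $p\le\ell/24\le\ell\|h\|_{x_+}^2$. In both cases $p\le16e^{2\ell}t^2|u|^2$. By Lemma~\ref{lem:det},
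\[
(\bar t/t)^2\le16e^{2\ell}/\hat u\T B\hat u\le32e^{2\ell+D^1}.
\]
Iteration $k$ therefore uses at most $C(1+\ell_k+D_k^1)$ evaluations. By \eqref{eq:sumD}, the total is at most $C(N+Y)\le C\mathcal N$.
\end{proof}

The term of $\mathcal N$ that contains $\lambda$ is at most $n\ln(2\lambda)$, and it is $O(n^2\ln\ln\lambda)$ for $\lambda\ge4$. Taking $M=\beta=1$ and $\nu=n$ gives the bound stated in the introduction.

\begin{corollary}
Let $0<\eps\le1/4$ be the accuracy in the normalization $M=1$. The counts in Theorem~\ref{thm:main} satisfy the following bounds.
\begin{enumerate}
\item[(a)] Suppose $f\in C^3(\mathbb R^n)$, $\mu I\preceq A(x)\preceq LI$, the Hessian is $L_2$-Lipschitz with $L_2>0$, and $B_0=LI$. Then they are
\[
O\bigl(n^2L_2^2\Delta/\mu^3+n\min\{\ln(4\kappa),\ n\ln\ln(4\kappa)\}+n\ln\ln(1/\eps)\bigr),\qquad\kappa=L/\mu .
\]
\item[(b)] Suppose $f$ is a convex quadratic plus the logarithmic barrier of a polyhedron, is bounded below, and has positive definite Hessian. Then they are
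\[
O\bigl(n\,(1+\Delta+\ln(\beta\lambda)+\ln\ln(1/\eps))\bigr).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), take $M=L_2/(2\mu^{3/2})$, $\nu=n$, $\beta=1$ and $\lambda=\kappa$.

In (b), write the barrier as $-\sum_i\ln(b_i-c_i\T x)$, and let $J$ have rows $c_i\T A(x)^{-1/2}/(b_i-c_i\T x)$. Then $J\T J\preceq I$ and $T=2J\T\diag(JA(x)^{1/2}h)J$. Thus $\|T\|_F\le2\|h\|_x$, which is strong self-concordance in the sense of Laddha, Lee and Vempala\scite{LLV}. We may take $M=1$ and $\nu=\sqrt n$.
\end{proof}

Apart from the term $n\ln(\beta\lambda)$, the count in (b) is Newton's iteration bound multiplied by $n$, the number of gradient differences in one Hessian.

\section{Comparison with Standard BFGS and Image Operator DFP}\label{sec:compare}

All methods in this section use the backtracking rule of Algorithm~\ref{alg}.

\subsection{Standard BFGS}

The example in part (b) below is Powell's\scite{P86}. We include the short calculation.

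\begin{proposition}
\begin{enumerate}
\item[(a)] Under the hypotheses of Theorem~\ref{thm:main}, standard BFGS reaches accuracy $\eps$ after at most
\[
C\bigl((\nu^2+n)M^2\Delta+n\ln(2\beta\lambda)+\ln(1/(M^2\eps))\bigr)
\]
iterations.
\item[(b)] Let $f(x)=|x|^2/2$ on $\mathbb R^2$, $x_0=(\lambda^{-1/2},1)$ and $B_0=\diag(1,\lambda)$. Then standard BFGS has $f(x_k)\ge1/4$ whenever $3^k\le\lambda/4$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Use the potential $\Psi(H,G)=\sum_i\ln\bigl((1+t_i)^2/(4t_i)\bigr)\ge0$, for which $L_\varphi=1$. Take $G_k=I$ and put $q=\hat s\T B\hat s$ and $\chi=\hat s\T(I-R)\hat s$. The update multiplies $\det B$ by $1/q$ and $\det(B+I)$ by $2\chi/q$. So $\Psi$ decreases by $E=\ln(q/(4\chi^2))$.

Jensen's inequality gives $\chi\le q/(1+q)$. Hence $E\ge0$, and $E\to0$ forces $q\to1$ and $\chi\to1/2$. Lemmas~\ref{lem:metric} and~\ref{lem:length} give $\sum_{k\le N}E_k\le n\ln(\beta\lambda)+CW$.

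If $E_k$ and $\ell_k$ are below a small constant, Lemma~\ref{lem:ls}(c) gives $\alpha_k=1$. Then $g_+=(I-B)s$ and
\[
g_+\T Rg_+=(q+1-4\chi)|s|^2 .
\]
After reducing the constant, Lemma~\ref{lem:ls}(b) and \eqref{eq:F2} with $\tau=0$ give $\gamma_{k+1}\le F_k\gamma_k/4$. There are at most $C(Y+n\Lambda)$ other indices, and they satisfy \eqref{eq:crude} with $b=\infty$. By \eqref{eq:sumF},
\[
a_N-a_0\ge N\ln2-C(Y+n\Lambda).
\]
The bounds on $a_k$ in Proposition~\ref{prop:common}(i) hold here with the same proof. Together with \eqref{eq:W}, they give (a).

(b) All the matrices satisfy $B_k\succeq I$, so unit steps are accepted. Write $H=I-(1-\omega)zz\T$ with $|z|=1$. Let $r\omega$ be the squared tangent of the angle between $x$ and $z$. Initially $\omega=1/\lambda$ and $r=1$. We have $x_+=(1-\omega)zz\T x$ and $z_+\perp s$. Formula \eqref{eq:bfgs} gives
\[
\omega_+=\omega\,\frac{1+r}{r+\omega},\qquad r_+=\frac{r+\omega}{r(1+r)},\qquad \frac{|x_+|^2}{|x|^2}=\frac{(1-\omega)^2}{1+r\omega}.
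\]
If $r\in[1/2,1]$ and $\omega\le1/4$, then $r_+\in[1/2,1]$, $\omega_+\le3\omega$ and $|x_+|^2\ge(1-3\omega)|x|^2$. For $3^k\le\lambda/4$ we have $\sum_{j<k}3\omega_j\le3/8$, which proves (b).
\end{proof}

\subsection{The Two Image Operator Methods}

Both remaining examples use $\phi(t)=-t-\ln(1-t)$ and
\begin{equation}\label{eq:example}
f(x)=\phi(x^{(1)})+\tfrac12(x^{(2)})^2,\qquad x_0=(\zeta_0,1),\qquad B_0=\diag(\phi''(\zeta_0),\lambda),
\end{equation}
where $0<\zeta_0\le1/4$. Here $M=\nu=\beta=1$, $f_*=0$ and $\Delta\le1$.

\begin{proposition}
There are $\zeta_0$ and $C$, depending only on $c$, such that the Hessian--vector version of Algorithm~\ref{alg} applied to \eqref{eq:example} has $f(x_k)\ge1/8$ for all $k\le\log_2\ln\lambda-C$.
\end{proposition}

\begin{proof}
The inverse form of the BFGS update makes sense for singular $H$. With $1/\lambda$ replaced by $0$, the unit-step iteration is Newton's method in the first variable. It gives
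\[
\bar x_k=(\zeta_k,1),\qquad \zeta_k=\zeta_0^{2^k},\qquad \bar H_k=\diag((1-\zeta_k)^2,0),\qquad |\bar u_k|\ge\zeta_{k+1}/2 .
\]
For small $\zeta_0$, the decrease condition holds with margin
\[
\phi(\zeta_k)-\phi(\zeta_k^2)-c\zeta_k^2\ge\tfrac12(\tfrac12-c)\,\zeta_{k+1}.
\]

Put $E_k=|x_k-\bar x_k|+\|H_k-\bar H_k\|_2$, so that $E_0=1/\lambda$. For a unit step, $x_{k+1}$, $u_k$ and the margin are Lipschitz functions of $(x_k,H_k)$, uniformly near the limiting run. Likewise $H_{k+1}$ is a Lipschitz function of $(x_{k+1},H_k,u_k/|u_k|)$. Hence there is $C_2\ge2$ with the following property: if $C_2E_k\le\zeta_{k+1}$, then the unit step is accepted and $E_{k+1}\le C_2E_k/\zeta_{k+1}$.

Since $\zeta_1\cdots\zeta_k\ge\zeta_{k+1}$, induction gives $C_2E_k\le\zeta_{k+1}$ as long as $C_2^{k+1}\le\lambda\zeta_{k+1}^2$. This holds for $k\le\log_2\ln\lambda-C$. For these $k$ we have $x_k^{(2)}\ge1/2$.
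\end{proof}

\begin{theorem}
Replace BFGS by DFP in the Hessian--vector version of Algorithm~\ref{alg}. There is $c_0>0$ such that, for every sufficiently large $\lambda$, some $\zeta_0$ in \eqref{eq:example} gives $f(x_k)\ge1/8$ for all $k\le c_0\lambda^{1/3}$.
\end{theorem}

\begin{proof}
Put $h=\lambda^{-1/3}$. The matrix $H_kA_k$ has the eigenvalue $1$, initially by construction and afterwards by the secant equation. We may therefore write
\[
H_k=zz\T+\omega\,z'z'^{\top}
\]
with $A_k$-orthonormal vectors $z,z'$. Initially $z=(1-\zeta_0)e_1$ and $\omega=h^3$. After an update we take $z_+=-u/\|u\|_{A_+}$. Let $q=z\T g$, so that $q_0=\zeta_0$.

Let $\eta$ be a small absolute constant. Suppose that at some iteration
\begin{equation}\label{eq:state}
q\in[h/2,2h],\qquad \max\bigl\{|x-e_2|,\ |z-e_1|,\ |\ln(\omega/h^3)|\bigr\}\le\eta .
\end{equation}
With a suitable sign for $z'$, we have $z'^{\top}g=1+O(\eta)$. The unit step is $s=-qz+O(h^3)$. It is accepted for small $h$, by \eqref{eq:sc1} and $B\succeq A$.

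Since $z\T(g+As)=0$ and $\phi'''(0)=2$, Taylor's formula gives
\[
z\T g_+=q^2(1+O(\eta+h)),\qquad z'^{\top}g_+=1+O(\eta+h).
\]
Therefore $-u=Hg_+=(z\T g_+)(z+O(h))$ and $z_+=z+O(h)$. Also
\begin{equation}\label{eq:map}
q_+=\frac{g_+\T Hg_+}{\|u\|_{A_+}}=\frac{h^3}{q^2}\bigl(1+O(\eta+h)\bigr).
\end{equation}
The DFP update multiplies $\det H$ by $u\T v/v\T Hv$. This factor is $1+O(h)$, because $A_+z_+=Az+O(h)$. Hence $\omega_+=\det(H_+A_+)=\omega(1+O(h))$.

The three deviations in \eqref{eq:state} thus start at $O(h)$ and grow by $O(h)$ per iteration. They remain at most $\eta$ for $k\le c_0/h$, provided that the preceding values of $q$ lie in $[h/2,2h]$.

It remains to choose $\zeta_0$ so that they do. Take $\eta$ and $h$ so small that the factor $1+O(\eta+h)$ in \eqref{eq:map} lies in $[2/3,3/2]$. Then $q=h/2$ gives $q_+>2h$, and $q=2h$ gives $q_+<h/2$.

Start with $J_0=[h/2,2h]$. Suppose \eqref{eq:state} holds through iteration $k$ for all $\zeta_0$ in a closed interval $J_k$, and that $\zeta_0\mapsto q_k$ maps $J_k$ onto $[h/2,2h]$. Then $q_{k+1}$ is continuous on $J_k$ and takes values on both sides of $[h/2,2h]$. Some closed subinterval $J_{k+1}$ is therefore mapped exactly onto $[h/2,2h]$. Any point of $J_{\lfloor c_0/h\rfloor}$ gives a run with $x_k^{(2)}\ge1-\eta\ge1/2$ for all $k\le c_0/h$.
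\end{proof}

\section{Conclusion}\label{sec:conc}

On self-concordant functions, the quadratic termination of image operator BFGS becomes a global complexity bound. The bound is linear in the initial gap and doubly logarithmic in both the accuracy and the factor by which $B_0$ overestimates the Hessian. The same argument covers the classical methods with exact line searches, whose search directions are projected image directions.

The comparison in Section~\ref{sec:compare} shows what the additional gradients achieve. Under backtracking, they reduce the worst-case cost of an overestimate from $\ln\lambda$ to $\ln\ln\lambda$ for BFGS. For DFP, the cost remains at least a power of $\lambda$.

We have not shown that the powers of $n$ in Theorem~\ref{thm:main} are sharp. The analysis also does not cover rounding errors, nonconvex functions, or limited-memory updates.

\end{document}
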